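\documentclass[12pt,pra,aps,tightenlines]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}
\newcommand{\re}{{\rm e}}
\newcommand{\ri}{{\rm i}}
\newcommand{\rd}{{\rm d}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\GG}{{\mathcal G}}

\begin{document}

\title{Filtering L\'evy information without a change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A L\'evy information process carries a random message as the Esscher parameter of a L\'evy noise. Brody, Hughston and Yang found the conditional law of the message given the observed path by passing to a measure under which the message and the path are independent. We prove their formula directly from the definition. The setting is theirs: the noise is one-dimensional and has exponential moments, and the message is a single random variable with values in the domain of the L\'evy exponent. No further integrability is assumed. One characteristic function identifies the joint law of the message and finitely many increments. The conditional law that results does not involve the intermediate sampling times, and is therefore already the continuous-time filter. The ingredients are classical, and include no martingale, no change of measure for the process, and no conditional law on path space. The same joint law yields the Markov property and, over each finite time horizon, the decoupling of message and observation.
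\end{abstract}

\maketitle

\section{Introduction}

\noindent Suppose that a coin of unknown bias is tossed a hundred times. One observer is given the number of heads at the end, a second is given the running total after every ten tosses, and a third sees each toss. If the three start from the same \textit{a priori} distribution for the bias, they finish with the same \textit{a posteriori} distribution. The reason is that, however the tosses are grouped, the factors of the likelihood that contain the bias multiply to the same expression. This holds for independent samples from any natural exponential family, and is a standard fact of Bayesian statistics (see, e.g., Diaconis \& Ylvisaker 1979, Ekstr\"om \& Wang 2021).

The L\'evy information processes of Brody, Hughston \& Yang (2013), cited below as BHY, are continuous-time counterparts of such experiments. They have been applied to risk aversion and to quantum state reduction (Brody \& Hughston 2013, 2022). One fixes a real L\'evy process with exponential moments and exponent $\psi_0$, together with a message $X$ whose law $\pi$ is carried by the real domain of $\psi_0$. Given $X$, the observation $\{\xi_t\}$ is a L\'evy process with exponent $\psi_0(X+\alpha)-\psi_0(X)$. The stated goal of BHY is the optimal filter for this model. Their main result, Proposition~4, says that the law of $X$ given the path up to time $t$ is proportional to $\exp(x\xi_t-\psi_0(x)t)\,\pi(\rd x)$.

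The literature offers two general routes to this formula. BHY show that the reciprocal of the likelihood is a martingale, and use it to change the measure. They then show that under the new measure the observation is a L\'evy process independent of the message, and apply the formula of Kallianpur \& Striebel (1968). The second route, the shortest known to us, belongs to the theory of exponential families of processes (K\"uchler \& S{\o}rensen 1994, 1997). One first proves the Esscher theorem, that tilting a L\'evy process by its exponential martingale gives a L\'evy process with the shifted exponent (Kyprianou 2006, Chapter~3). One then identifies the tilted laws with the conditional laws of the path given the message, and applies the Bayes theorem on path space. The recent treatment of L\'evy posteriors by Bayraktar \& Wang (2026, Section~4.2) also starts from the exponential martingale and the associated Esscher laws. On both routes most of the work goes into the change of measure.

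Our aim is to show that this work can be omitted, by arguing as one does for the coin. If the observation is sampled at finitely many times, the last of which is $t$, then the joint law of the message and the increments can be read off from the definition. The resulting conditional law of $X$ is the same for every choice of the earlier times. Since finite samples generate the history of the process, it is also the conditional law given that history.

Neither the formula nor the individual ingredients are new. The finite-sample calculation is the classical one recalled above. Hoyle \textit{et al}.~(2011) used finite-dimensional distributions in a similar way to find the conditional law of the terminal value of a L\'evy random bridge, for noise whose marginal laws are discrete or have densities. BHY themselves give elementary derivations for Brownian, Poisson and gamma noise, by way of the Markov property and the fact that $X$ is revealed in the long run. What is offered here is a complete proof for all noise types that needs none of these preliminaries. The saving is measured between proofs that start from the definition: a reader who takes the path-space likelihood as given already has a short deduction from the Bayes theorem.

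Section~\ref{sec:2} contains the definition and the two facts from measure theory that we use. In Section~\ref{sec:3} we prove the filtering formula (Proposition~\ref{prop:filter}) and compare the argument with the earlier ones. We then recover the decoupling of message and observation over a finite horizon (Proposition~\ref{prop:decouple}) and the Markov property (Proposition~\ref{prop:markov}). Section~\ref{sec:4} gives examples.

\section{L\'evy information}
\label{sec:2}

\noindent The noise type is specified by a real L\'evy process, which BHY call the fiducial process. We need only its marginal laws $\mu_t$, $t\geq0$. Let
\begin{equation}
A=\Big\{x\in\RR:\int \re^{xy}\,\mu_1(\rd y)<\infty\Big\}.
\end{equation}
This is an interval containing the origin, and the noise is said to have exponential moments if $A\neq\{0\}$. The fiducial exponent $\psi_0$ is defined for complex $\alpha$ with ${\rm Re}\,\alpha\in A$, and satisfies
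\begin{equation}
\int \re^{\alpha y}\,\mu_t(\rd y)=\re^{\psi_0(\alpha)t}\qquad(t\geq0),
\label{eq:exponent}
\end{equation}
the integral being absolutely convergent (Sato 1999, Theorem~25.17). This defining relation is all that we shall use about $\psi_0$.

\begin{definition}
\label{def:1}
On a probability space $(\Omega,\FF,\PP)$, let $X$ be a random variable with values in $A$, and let $\{\xi_t\}_{t\geq0}$ be a real c\`adl\`ag process with $\xi_0=0$. We call $\{\xi_t\}$ a L\'evy information process with message $X$ and noise type $\psi_0$ if
\begin{equation}
\EE\Big[\exp\Big(\ri\sum_{k=1}^n u_k(\xi_{t_k}-\xi_{t_{k-1}})\Big)\,\Big|\,X\Big]
=\prod_{k=1}^n \re^{[\psi_0(X+\ri u_k)-\psi_0(X)](t_k-t_{k-1})}
\label{eq:def}
\end{equation}
almost surely, for each choice of $0=t_0<t_1<\cdots<t_n$ and $u\in\RR^n$.
\end{definition}

Equation (\ref{eq:def}) writes out Definition~1 of BHY: given $X$, the increments are independent and stationary, with exponent $\psi_0(X+\alpha)-\psi_0(X)$ for imaginary $\alpha$. If the conditions on $X$ and on the paths hold only almost surely, we discard a null set. BHY also assume that the closed support of $X$ lies in $A$ and that $\xi_t$ is square integrable. We make neither assumption.

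Write $\pi$ for the law of $X$, and set $\FF_t=\sigma[\xi_s:0\leq s\leq t]$. For $x\in A$, $y\in\RR$ and Borel sets $B\subset A$, define
\begin{equation}
\rho_t(x,y)=\re^{xy-\psi_0(x)t},\qquad
\Phi_t^B(y)=\int_B\rho_t(x,y)\,\pi(\rd x),\qquad \Phi_t=\Phi_t^A .
\end{equation}
These are Borel functions by Tonelli's theorem, and $\Phi_t$ takes values in $(0,\infty]$.

Besides the Fubini--Tonelli theorem, we use two uniqueness theorems (Billingsley 1995, Sections~29 and~10):
\begin{enumerate}
\item[(U1)] Probability measures on $\RR^d$ with the same characteristic function are equal.
\item[(U2)] Finite measures that agree on an algebra of sets agree on the $\sigma$-algebra it generates.
\end{enumerate}

\section{The optimal filter and related properties}
\label{sec:3}

\noindent The filter can be obtained at once.

\begin{proposition}
\label{prop:filter}
Let $\{\xi_t\}$ be a L\'evy information process with noise type $\psi_0$, whose message $X$ has the {\rm a priori} distribution $\pi$ on $A$. For each $t\geq0$ we have $0<\Phi_t(\xi_t)<\infty$ almost surely, and the conditional distribution of $X$ given $\FF_t$ is
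\begin{equation}
\pi_t(\rd x)=\frac{\exp(x\xi_t-\psi_0(x)t)}{\int\exp(w\xi_t-\psi_0(w)t)\,\pi(\rd w)}\,\pi(\rd x).
\label{eq:filter}
\end{equation}
On the null event where the denominator is infinite we set $\pi_t=\pi$.
\end{proposition}

\begin{proof}
The case $t=0$ is trivial. For $t>0$ take a partition $0=t_0<\cdots<t_n=t$, with steps $\delta_k=t_k-t_{k-1}$. Let $Z$ be the vector of increments $Z_k=\xi_{t_k}-\xi_{t_{k-1}}$, and put $\mu=\mu_{\delta_1}\otimes\cdots\otimes\mu_{\delta_n}$. Write $\bar z=z_1+\cdots+z_n$ for $z\in\RR^n$, so that $\bar Z=\xi_t$. By (\ref{eq:exponent}), for $x\in A$ and $u\in\RR^n$,
\begin{align}
\int \re^{\ri u\cdot z}\rho_t(x,\bar z)\,\mu(\rd z)
&=\prod_{k=1}^n\int \re^{(x+\ri u_k)y-\psi_0(x)\delta_k}\,\mu_{\delta_k}(\rd y)\nonumber\\
&=\prod_{k=1}^n \re^{[\psi_0(x+\ri u_k)-\psi_0(x)]\delta_k}.
\label{eq:fourier}
\end{align}
At $x=X$ the last expression is $\EE[\re^{\ri u\cdot Z}\,|\,X]$, by (\ref{eq:def}). Multiplying by $\re^{\ri vx}$, $v\in\RR$, and integrating against $\pi$ therefore gives the characteristic function of $(X,Z)$. The case $u=0$, $v=0$ shows that $\rho_t(x,\bar z)\,\pi(\rd x)\,\mu(\rd z)$ has mass one, so (U1) yields
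\begin{equation}
\PP(X\in\rd x,\,Z\in\rd z)=\rho_t(x,\bar z)\,\pi(\rd x)\,\mu(\rd z).
\label{eq:joint}
\end{equation}

Integrating out $x$, we see that $Z$ has the density $\Phi_t(\bar z)$ with respect to $\mu$. This density is positive everywhere and finite $\mu$-almost everywhere, so $0<\Phi_t(\xi_t)<\infty$ almost surely. For Borel sets $B\subset A$ and $C\subset\RR^n$, and $H=\{Z\in C\}$, equation (\ref{eq:joint}) now gives
\begin{equation}
\PP(\{X\in B\}\cap H)
=\int_C\frac{\Phi^B_t(\bar z)}{\Phi_t(\bar z)}\,\Phi_t(\bar z)\,\mu(\rd z)
=\EE[\pi_t(B)\,{\bf 1}_H].
\label{eq:bayes}
\end{equation}

The two outer expressions are finite measures in $H$, and their definitions do not involve the partition. Since $\sigma[Z]=\sigma[\xi_{t_1},\ldots,\xi_{t_n}]$ and any two partitions have a common refinement, the events $\{Z\in C\}$ arising from all partitions of $[0,t]$ form an algebra generating $\FF_t$. By (U2) the two measures agree on $\FF_t$. As $\pi_t(B)$ is $\FF_t$-measurable, it is a version of $\PP(X\in B\,|\,\FF_t)$.
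\end{proof}

It follows that $\EE[f(X)\,|\,\FF_t]=\int f\,\rd\pi_t$ for every Borel function $f$ such that $f(X)$ is integrable. If $f(X)$ is square integrable, this is its least-squares estimate.

The proof has three steps: a characteristic function is computed, one variable is integrated out, and an identity is extended from finite samples. Each of them is also present in the route through the Esscher theorem. There one computes the exponent of the tilted process, uses (U1) and (U2) to know that an exponent determines a law on path space, and uses the calculation (\ref{eq:bayes}) to prove the Bayes theorem. That route needs in addition the exponential martingale, the measures it defines, the proof that increments remain independent and stationary under them, and the conditional laws of the path given $X$. These have been removed, and no new tool replaces them.

The argument of BHY likewise rests on characteristic functions. They are computed there for one or two times, and the extension to the whole process is indicated. That argument also needs the martingale property of $1/\rho_t(X,\xi_t)$, the generalised Bayes formula, and the values of the conditional exponent off the imaginary axis. Our proof uses the conditional exponent only at the imaginary arguments supplied by the definition.

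The change of measure can now be recovered from (\ref{eq:joint}). The next statement is the finite-horizon form of Propositions~2 and~3 of BHY.

\begin{proposition}
\label{prop:decouple}
Fix $T>0$.
{\rm (i)} Let $\{\xi_t\}$ be a L\'evy information process under $\PP$, with message $X$ and noise type $\psi_0$. Then $\rd\PP_0^T=\rho_T(X,\xi_T)^{-1}\rd\PP$ defines a probability measure under which $X$ retains its law and $\{\xi_t\}_{t\leq T}$ is a L\'evy process with exponent $\psi_0$, independent of $X$.
{\rm (ii)} Conversely, suppose that under a probability measure $\PP_0$ the process $\{\xi_t\}_{t\leq T}$ is L\'evy with exponent $\psi_0$, and that $X$ is an independent random variable with values in $A$. Then $\rd\PP=\rho_T(X,\xi_T)\,\rd\PP_0$ defines a probability measure under which $X$ retains its law and {\rm (\ref{eq:def})} holds whenever $t_n\leq T$.
\end{proposition}

\begin{proof}
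Take any partition of $[0,T]$. In case (i), dividing (\ref{eq:joint}) by its density shows that $(X,Z)$ has the law $\pi\otimes\mu$ under $\PP_0^T$. Thus $\PP_0^T$ has mass one, $X$ has law $\pi$, and the increments are independent with the fiducial laws. Since $X$ is independent of every such $Z$, it is independent of $\FF_T$ by (U2).

In case (ii), the law of $(X,Z)$ under $\PP_0$ is $\pi\otimes\mu$, so its law under $\PP$ is (\ref{eq:joint}) with $t=T$. Equation (\ref{eq:fourier}) with $u=0$ shows that $\PP$ has mass one and that $X$ has law $\pi$. For general $u$ it gives (\ref{eq:def}) with $t_n=T$. If $t_n<T$, append $T$ to the partition and give the last increment the coefficient zero.
\end{proof}

Let $\GG_t=\sigma[X,\,\xi_s:0\leq s\leq t]$. For $t\leq T$ the measures $\PP_0^t$ and $\PP_0^T$ agree on $\GG_t$, since they give the same law to $X$ and the path up to time $t$. When $\Omega$ is the product of $A$ with the space of c\`adl\`ag paths starting at zero, these restrictions have a common extension, namely the product of $\pi$ with the fiducial law. On a general space there may be no such extension, as Example~1 recalls.

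The Markov property, which is Proposition~5 of BHY, also follows from (\ref{eq:joint}), together with the transition law.

\begin{proposition}
\label{prop:markov}
Let $\{\xi_t\}$ be a L\'evy information process. For $0\leq s<t$ and bounded Borel $g$ we have, almost surely,
\begin{equation}
\EE[g(\xi_t)\,|\,\FF_s]=\int g(\xi_s+y)\,\frac{\Phi_t(\xi_s+y)}{\Phi_s(\xi_s)}\,\mu_{t-s}(\rd y).
\label{eq:markov}
\end{equation}
In particular, $\{\xi_t\}$ is a Markov process.
\end{proposition}

\begin{proof}
We may assume that $g\geq0$. For $s=0$ the assertion is that $\xi_t$ has the law $\Phi_t(y)\mu_t(\rd y)$, which follows from (\ref{eq:joint}) with $n=1$. For $s>0$, let $Z$ and $\mu$ correspond to a partition of $[0,s]$. By (\ref{eq:joint}), the law of $Z$ is $\Phi_s(\bar z)\mu(\rd z)$, and that of $(Z,\xi_t-\xi_s)$ is $\Phi_t(\bar z+y)\mu(\rd z)\mu_{t-s}(\rd y)$. Hence the integral of either $g(\xi_t)$ or the right side of (\ref{eq:markov}) over the event $\{Z\in C\}$ equals
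\begin{equation}
\int_C\int g(\bar z+y)\,\Phi_t(\bar z+y)\,\mu_{t-s}(\rd y)\,\mu(\rd z).
\end{equation}
By (U2) the two integrals agree over every event in $\FF_s$.
\end{proof}

\section{Examples of L\'evy filters}
\label{sec:4}

\noindent We illustrate the argument with four of the noise types studied by BHY. In each case the filter is obtained by inserting the fiducial exponent in (\ref{eq:filter}).

\vspace{0.3cm}
\noindent{\bf Example 1: Brownian information}. Let $\xi_t=Xt+B_t$, where $\{B_t\}$ is a standard Brownian motion independent of $X$. Then $\psi_0(\alpha)=\frac12\alpha^2$, $A=\RR$, and
\begin{equation}
\pi_t(\rd x)\propto\exp\big(x\xi_t-\tfrac12x^2t\big)\,\pi(\rd x).
\end{equation}
No property of the Brownian bridge is required.

This example also shows why Proposition~\ref{prop:decouple} has a finite horizon. Take $X=1$, and delete from $\Omega$ the null set on which $\xi_t/t$ fails to converge to one. Definition~\ref{def:1} still holds. However, no probability measure on the remaining space makes $\{\xi_t\}_{t\geq0}$ a standard Brownian motion, for then $\xi_t/t$ would tend to zero almost surely. The phenomenon is well known (cf.~Karatzas \& Shreve 1991, Section~3.5). It does not invalidate the derivation of the filter in BHY, for which a finite horizon suffices, and it does not arise in the proof of Proposition~\ref{prop:filter}.

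\vspace{0.3cm}
\noindent{\bf Example 2: Poisson information}. Let $\xi_t=N(\re^Xt)$, where $\{N(t)\}$ is a Poisson process of rate $m>0$ independent of $X$. Then $\psi_0(\alpha)=m(\re^\alpha-1)$, $A=\RR$, and
\begin{equation}
\pi_t(\rd x)\propto\exp\big(x\xi_t-mt\,\re^x\big)\,\pi(\rd x).
\end{equation}
Because the density in (\ref{eq:joint}) is taken relative to the fiducial laws, discrete noise needs no separate treatment.

\vspace{0.3cm}
\noindent{\bf Example 3: Gamma information}. Let $\xi_t=\gamma_t/(1-X)$, where $X<1$ and $\{\gamma_t\}$ is an independent gamma process with rate $m>0$ and unit scale. Then $\psi_0(\alpha)=-m\ln(1-\alpha)$, $A=(-\infty,1)$, and
\begin{equation}
\pi_t(\rd x)\propto(1-x)^{mt}\,\re^{x\xi_t}\,\pi(\rd x).
\end{equation}
The independence of $\gamma_s/\gamma_t$ and $\gamma_t$ for $s\leq t$, on which the elementary derivation in BHY is based, plays no part.

\vspace{0.3cm}
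\noindent{\bf Example 4: Inverse Gaussian information}. Let $\psi_0(\alpha)=a(b-\sqrt{b^2-2\alpha})$ with $a,b>0$. Here $A=(-\infty,\frac12b^2]$ contains its endpoint, and for every prior on $A$ we have
\begin{equation}
\pi_t(\rd x)\propto\exp\big(x\xi_t+at\sqrt{b^2-2x}\,\big)\,\pi(\rd x).
\end{equation}
At $x=\frac12b^2$ the conditional exponent is $-a\sqrt{-2\alpha}$, that of a stable subordinator of index $\frac12$. If $\pi$ has an atom at this point, then $\EE[\xi_t]=\infty$ for all $t>0$. Such an observation lies outside the standing assumption of square integrability in BHY, but Proposition~\ref{prop:filter} covers it.

\vspace{0.3cm}
In all four examples the reason for the formula is the one that applies to the coin. The likelihoods of successive increments multiply to $\rho_t(x,\xi_t)$, however the interval $[0,t]$ is divided.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
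\item Bayraktar, E. \& Wang, Y. (2026) Convex order and preservation of convexity for Bayesian posterior updates. arXiv:2609.05065.
\item Billingsley, P. (1995) \textit{Probability and Measure}, 3rd edn. New York: Wiley.
\item Brody, D.~C. \& Hughston, L.~P. (2013) L\'evy information and the aggregation of risk aversion. arXiv:1301.2964.
\item Brody, D.~C. \& Hughston, L.~P. (2022) L\'evy models for collapse of the wave function. arXiv:2207.12241.
\item Brody, D.~C., Hughston, L.~P. \& Yang, X. (2013) Signal processing with L\'evy information. \textit{Proc. R. Soc.} A \textbf{469}, 20120433. arXiv:1207.4028.
\item Diaconis, P. \& Ylvisaker, D. (1979) Conjugate priors for exponential families. \textit{Ann. Statist.} \textbf{7}, 269--281.
\item Ekstr\"om, E. \& Wang, Y. (2021) Bayesian sequential composite hypothesis testing in discrete time. arXiv:2108.10866.
\item Hoyle, E., Hughston, L.~P. \& Macrina, A. (2011) L\'evy random bridges and the modelling of financial information. \textit{Stoch. Process. Appl.} \textbf{121}, 856--884.
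\item Kallianpur, G. \& Striebel, C. (1968) Estimation of stochastic systems: arbitrary system process with additive white noise observation errors. \textit{Ann. Math. Statist.} \textbf{39}, 785--801.
\item Karatzas, I. \& Shreve, S.~E. (1991) \textit{Brownian Motion and Stochastic Calculus}, 2nd edn. New York: Springer.
\item K\"uchler, U. \& S{\o}rensen, M. (1994) Exponential families of stochastic processes and L\'evy processes. \textit{J. Statist. Plann. Inference} \textbf{39}, 211--237.
\item K\"uchler, U. \& S{\o}rensen, M. (1997) \textit{Exponential Families of Stochastic Processes}. New York: Springer.
\item Kyprianou, A.~E. (2006) \textit{Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Berlin: Springer.
\item Sato, K. (1999) \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge: Cambridge University Press.
\end{list}

\end{document}
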